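# Stable Learning Algorithms Are Local Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor rules are the oldest examples of learning algorithms whose hypothesis stability is of order $1/m$, where $m$ is the sample size. We prove a converse. Under any given distribution, every algorithm with random hypothesis stability $K/m$ is within mean squared distance $\varepsilon$ of a rule that predicts from the nearest tuple of at most $k=2^{O((K+1)/\varepsilon)}$ training points, for a suitable ranking of tuples. The bound depends on neither the sample size nor the distribution, and the algorithm may be randomized, non-symmetric and vector valued. A lower bound shows that the exponent is optimal up to a constant factor. The proof also gives the optimal quantitative form of Hatami's structure theorem for functions of small total influence. For deterministic classifiers that are stable on every training set we obtain an exact, distribution-free result: stability under the removal of single points implies stability under the removal of groups of any size. We apply it to bagging with repeated points and show that it fails for randomized algorithms.

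**Keywords:** stability, randomized learning algorithms, local rules, nearest neighbors, influences, bagging, leave-one-out error.

## 1. Introduction

The theory of stability began with local rules. Rogers and Wagner (1978) and Devroye and Wagner (1979) observed that a prediction based on $k$ neighbors is affected by a given training point with probability at most $k/m$, and they deduced bounds on the leave-one-out error. Kearns and Ron (1999) and Bousquet and Elisseeff (2002) studied this property for general algorithms under the name of hypothesis stability. Elisseeff, Evgeniou and Pontil (2005) carried the theory over to randomized and non-symmetric algorithms, calling an algorithm *stable* when its stability is of order $1/m$.

Much more is now known about the consequences of stability (Bousquet et al., 2020), about how to obtain it (Dagan and Feldman, 2020; Soloff et al., 2024), and about its statistical cost (Chakraborty et al., 2026). These results do not say what a stable algorithm looks like. In particular, they leave open how much generality was gained by passing from local rules to stable ones. The *goal of this paper* is to answer this question. We show that, once tuples of points are allowed as neighbors, every stable algorithm is approximately a local rule, and we determine how many neighbors are needed.

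The closest earlier work is in the analysis of Boolean functions. Friedgut (1998) proved that a Boolean function of total influence $I$ on the uniform cube is $\varepsilon$-close to a function of $2^{O(I/\varepsilon)}$ fixed coordinates. This is false for general distributions, as the nearest neighbor rule shows. After results of Friedgut and of Bourgain (Friedgut, 1999), Hatami (2012) found a substitute that holds on every product space. In his theorem the coordinates are selected by tests on small tuples, and their expected number is at most $\exp(O(\lceil I\rceil^5/\varepsilon^5))$. Keevash et al. (2024) obtained a sharp form of Bourgain's theorem, which finds restrictions that change the mean of the function but does not approximate the function.

We bring the exponent in Hatami's theorem down to the optimal order $I/\varepsilon$, on every product space and for Hilbert space valued functions. The main new step is to build the approximation as a randomized algorithm whose seed consists of ghost training sets.

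Section 2 fixes the notation and recalls why local rules are stable. Section 3 proves the converse (Theorem 4) and the matching lower bound (Theorem 9). Section 4 treats classifiers that are stable on every training set (Theorem 11), with an application to bagging and a separation between deterministic and randomized algorithms.

## 2. Stability and Local Rules

### 2.1 Basic Notation

Let $\mathcal X$ be the input space. The output space $\mathcal Y$ is a closed convex subset of a separable Hilbert space, contains $0$, and has diameter at most $1$. We write $\mathcal Z=\mathcal X\times\mathcal Y$ and $[m]=\{1,\dots,m\}$. The training set $\mathcal D=(z_1,\dots,z_m)$ and a test example with input $x$ are drawn i.i.d. from a distribution $P$.

An algorithm with a seed $\mathbf r$, independent of the data, returns a function $f_{\mathcal D,\mathbf r}:\mathcal X\to\mathcal Y$. As in Elisseeff et al. (2005), $\mathcal D^{\setminus i}$ is obtained by leaving slot $i$ empty, and the same seed is used on $\mathcal D$ and $\mathcal D^{\setminus i}$. All maps are assumed jointly measurable.

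Two algorithms $f$ and $h$, run with a common seed, are *$\varepsilon$-close* under $P$ if

$$\mathbf E_{\mathcal D,x,\mathbf r}\|f_{\mathcal D,\mathbf r}(x)-h_{\mathcal D,\mathbf r}(x)\|^2\le\varepsilon .$$

For classification we represent the labels by points at mutual distance $1$. If a classifier $f$ is $\varepsilon$-close to $h$, then rounding $h$ to the nearest label gives a classifier that disagrees with $f$ with probability at most $4\varepsilon$.

### 2.2 Hypothesis Stability

**Definition 1 (Instability)** *The* instability *of an algorithm under $P$ is*

$$\sum_{i=1}^m\mathbf E_{\mathcal D,x,\mathbf r}\big\|f_{\mathcal D,\mathbf r}(x)-f_{\mathcal D^{\setminus i},\mathbf r}(x)\big\| .$$

An algorithm whose predictions have random hypothesis stability $\beta_m$ has instability at most $m\beta_m$. For binary classification, each summand is exactly the quantity in Definition 7 of Elisseeff et al. (2005). Stable algorithms therefore have instability bounded independently of $m$.

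### 2.3 Local Rules

A *pattern* is a set of slots $S\subseteq[m]$ together with examples $(u_i)_{i\in S}$. Its size is $|S|$. It *occurs* in a training set if slot $i$ contains $u_i$ for every $i\in S$. The empty pattern always occurs.

**Definition 2 (Local Rule)** *An algorithm is* $k$-local *if it has the following form. For each $x$ and $\mathbf r$, every pattern of size at most $k$ is assigned a score in $(-\infty,\infty]$ and an output in $\mathcal Y$, neither depending on the training set. The prediction at $x$ is the output of the* nearest pattern, *that is, the pattern of smallest score among those that occur. Ties are broken by a fixed order on the subsets of $[m]$.*

In other terms, the prediction at each point is a decision list (Rivest, 1987) on tuples of training examples.

**Example 1 ($k$-NN)** Score a pattern of size $k$ by the sum of the distances from its inputs to $x$, and give smaller patterns the score $\infty$. Let the output be the majority label. This is the $k$-nearest neighbor rule.

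**Example 2 (Subsampling once)** Let the seed select $p$ slots, and give the smallest score to the patterns on exactly these slots. Any algorithm run on one random subsample of size $p$ is then $p$-local.

The classical argument applies without change.

**Lemma 3** *A $k$-local rule has instability at most $k$ under every distribution.*

**Proof** If slot $i$ is not used by the nearest pattern of $\mathcal D$, that pattern still occurs in $\mathcal D^{\setminus i}$ and is still the nearest. So at most $k$ removals change the prediction, each by at most $1$. ■

## 3. Stable Algorithms Are Approximately Local

### 3.1 Informal Reasoning

Fix $x$ and $\mathbf r$, and expand the prediction as a sum of orthogonal terms, one for each set of slots. Stability implies that large sets contribute little. We will see that a small set also contributes little unless each of its points belongs to an unusually influential tuple. Few such tuples occur in a typical training set, so their points are natural candidates for the neighbors.

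The difficulty is that discarding the other terms destroys orthogonality. Recentering the remaining terms restores it, but the centering is an expectation over $P$ and depends again on all the training points. We replace this expectation by an average over a bounded number of ghost training sets. A training point then matters only if it belongs to an influential tuple made of real and ghost points, and there are still few of these.

### 3.2 The Structure Theorem

**Theorem 4** *Let an algorithm have instability at most $K$ under $P$, and let $\varepsilon>0$. Then it is $\varepsilon$-close under $P$ to a $k$-local rule that uses the same seed, where*

$$k=2^{16\lceil(4K+2)/\varepsilon\rceil}.$$

With Lemma 3 and the triangle inequality this gives a characterization.

**Corollary 5** *For a sequence of algorithms and distributions indexed by $m$, the following are equivalent:*

1. *For every $\varepsilon>0$ there is a $K$ such that each algorithm is $\varepsilon$-close to one of instability at most $K$.*
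2. *For every $\varepsilon>0$ there is a $k$ such that each algorithm is $\varepsilon$-close to a $k$-local rule.*

We prepare the proof with some notation. Let $\varphi:\mathcal Z^m\to\mathcal Y$ and $z\sim P^m$. Let $E_i$ integrate out $z_i$, and put $L_i=\mathrm{Id}-E_i$. The operators

$$\Pi_S=\prod_{i\in S}L_i\prod_{i\notin S}E_i,\qquad S\subseteq[m],$$

are mutually orthogonal projections in $L^2$ that sum to the identity. The Hoeffding component $\varphi_S=\Pi_S\varphi$ depends only on $z_S=(z_i)_{i\in S}$, and $L_i\varphi=\sum_{S\ni i}\varphi_S$. Put $I=\sum_i\mathbf E\|L_i\varphi\|$. Since $\|\varphi\|\le1$ and $\|L_i\varphi\|\le1$,

$$\sum_S\mathbf E\|\varphi_S\|^2\le1,\qquad \sum_S|S|\,\mathbf E\|\varphi_S\|^2=\sum_i\mathbf E\|L_i\varphi\|^2\le I. \tag{1}$$

Fix an integer $d\ge1$ and let $\tau=288^{-d}d^{-3}$. For $U\subseteq[m]$ define

$$\omega_U(z_U)=\sum_{S\supseteq U,\ |S|\le d}\mathbf E\big[\|\varphi_S\|^2\mid z_U\big].$$

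These are low-degree versions of the generalized influences of Keevash et al. (2024). Call $U$ *heavy* at $z$ if $\omega_U(z_U)>\tau$. Heavy sets have at most $d$ elements. By (1) and Markov's inequality,

$$\sum_U\mathbb P(U\text{ is heavy})\le 2^d/\tau. \tag{2}$$

An index $i\in S$ is *covered in $S$* if there is a heavy $U$ with $i\in U\subseteq S$. For $|S|\le d$ let

$$G_S=\varphi_S\cdot\mathbf 1\{\text{every }i\in S\text{ is covered in }S\}.$$

This function also depends only on $z_S$.

Let $z'$ be an independent copy of $z$. Write $z^V$ for the hybrid that takes the coordinates in $V$ from $z'$ and the others from $z$. For a function $H$ of $z_S$ define

$$\Delta_SH(z,z')=\sum_{V\subseteq S}(-1)^{|V|}H(z^V),\qquad\text{so that}\qquad \mathbf E_{z'}\,\Delta_SH=\Pi_SH. \tag{3}$$

The next two lemmas are proved in Appendix A.

**Lemma 6** *Let $(H_S)_{|S|\le d}$ be bounded Hilbert space valued functions, with $H_S$ depending only on $z_S$. Then*

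$$\mathbf E\Big\|\sum_S\Delta_SH_S\Big\|^2\le4^d\,\mathbf E\sum_S\|H_S\|^2,\qquad \mathbf E\Big\|\sum_S\Delta_SH_S\Big\|^4\le144^d\,\mathbf E\Big(\sum_S\|H_S\|^2\Big)^2 .$$

**Lemma 7** *We have $\sum_{|S|\le d}\mathbf E\|\varphi_S-G_S\|^2\le I/d$.*

**Proof of Theorem 4** Let $d=\lceil(4K+2)/\varepsilon\rceil$. Fix $x$ and $\mathbf r$ for the moment, and let $\varphi(z)=f_{z,\mathbf r}(x)$.

*Step 1: recentering.* Put $\bar\varphi=\sum_{|S|\le d}\Pi_SG_S$. Then

$$\varphi-\bar\varphi=\sum_{|S|>d}\varphi_S+\sum_{|S|\le d}\Pi_S(\varphi_S-G_S).$$

The terms are orthogonal and $\Pi_S$ is a contraction. Hence (1) and Lemma 7 give $\mathbf E\|\varphi-\bar\varphi\|^2\le2I/d$.

*Step 2: ghost samples.* As in Maurey's empirical method (Pisier, 1981), we replace the expectation in (3) by an average. Let $T=d\,4^d$, draw ghost training sets $g^1,\dots,g^T$ independently from $P^m$, and set

$$h(z)=\frac1T\sum_{t=1}^T\sum_{|S|\le d}\Delta_SG_S(z,g^t). \tag{4}$$

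Given $z$, the $T$ summands are i.i.d. with mean $\bar\varphi(z)$. The first inequality of Lemma 6 and (1) yield

$$\mathbf E\|\varphi-h\|^2\le\frac{2I}d+\frac{4^d}T=\frac{2I+1}d. \tag{5}$$

*Step 3: the neighbors.* Call a nonempty $A\subseteq[m]$ *active* if, for some $t$, some $U\supseteq A$ is heavy at the hybrid that equals $z$ on $A$ and $g^t$ elsewhere. Given the ghosts, this property depends only on $z_A$. Let $J(z)$ be the union of the active sets.

Each hybrid has law $P^m$, and each heavy set has at most $2^d$ subsets, all of size at most $d$. So (2) gives

$$\mathbf E|J|\le d\cdot T\cdot2^d\cdot\frac{2^d}\tau=d^5\,4608^d. \tag{6}$$

Expand (4) using (3). Each term is $\pm G_S/T$, evaluated at a hybrid that equals $z$ on some $C\subseteq S$ and $g^t$ on $S\setminus C$. Suppose the term is nonzero. Then every $i\in C$ lies in a set $U\subseteq S$ that is heavy at this hybrid. The set $U\cap C$ is then active, and so $i\in J(z)$.

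Thus only terms with $C\subseteq J(z)$ contribute. Writing $h(N,z_N)$ for the sum of the terms with $C\subseteq N$, we have

$$h(z)=h\big(J(z),z_{J(z)}\big).$$

*Step 4: the ranking.* Call a pattern $(N,z_N)$ *closed* if $N$ is the union of its active subsets. This is a property of the pattern alone. Give closed patterns the score $-|N|$ and all others the score $1$. Let the output of a pattern be the projection of $h(N,z_N)$ onto $\mathcal Y$, and retain only patterns of size at most $k=2^{16d}$.

The pattern on $J(z)$ is closed and contains every closed pattern that occurs in $z$. It is therefore the nearest pattern whenever $|J(z)|\le k$. Since $d^6\le9^d$ and $9\cdot4608<2^{16}$, inequality (6) gives $\mathbb P(|J|>k)\le1/d$. Projection onto $\mathcal Y$ does not increase the distance to $\varphi$, and $\mathcal Y$ has diameter at most $1$. By (5), the local rule has mean squared error at most $(2I+2)/d$.

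*Step 5: averaging.* The prediction $f_{\mathcal D^{\setminus i},\mathbf r}(x)$ does not depend on $z_i$, so

$$\mathbf E\|L_i\varphi\|\le2\,\mathbf E_{\mathcal D}\|f_{\mathcal D,\mathbf r}(x)-f_{\mathcal D^{\setminus i},\mathbf r}(x)\|.$$

Hence $\mathbf E_{x,\mathbf r}I\le2K$. The construction involves only integrals, finite sums and comparisons, so it is measurable in $(x,\mathbf r)$. Use the same ghosts for all $(x,\mathbf r)$. The error averaged over everything is at most $(4K+2)/d\le\varepsilon$, and some fixed choice of the ghosts does at least as well. ■

A function of $(J(z),z_{J(z)})$, with $J$ defined by tests on tuples as in Step 3, is what Hatami (2012) calls a *pseudo-junta*, and its size is $\mathbf E|J|$. By Markov's inequality the ghosts can be fixed so that (5) and (6) both hold up to a factor $3$. After rounding, every Boolean function of total influence $I\ge1$ agrees, outside a set of probability $\varepsilon$, with a pseudo-junta of size $2^{O(I/\varepsilon)}$. This is the form of his theorem announced in the introduction.

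### 3.3 A Matching Lower Bound

The following lemma says that a local rule cannot watch many regions at once.

**Lemma 8** *Let $C_1,\dots,C_W$, with $W\ge2$, be disjoint subsets of $\mathcal Z$ of the same probability $q$, and let $P_c=P(\cdot\mid\mathcal Z\setminus C_c)$. Draw $\mathcal D\sim P^m$ and an independent uniform $c\in[W]$. Form $\mathcal D'$ by replacing each point of $\mathcal D$ that lies in $C_c$ with a fresh draw from $P_c$. Then $\mathcal D'\sim P_c^m$ given $c$. For fixed $x$ and $\mathbf r$, a $k$-local rule predicts differently on $\mathcal D$ and $\mathcal D'$ with probability at most $2k/W$.*

**Proof** Given $c$, a point of $\mathcal D'$ has law $P_c$ whether or not it is a replacement. So $\mathcal D'\sim P_c^m$, independently of the set of replaced slots. The nearest pattern of $\mathcal D'$ therefore uses a replaced slot with probability at most $kq\le k/W$.

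The nearest pattern of $\mathcal D$ meets at most $k$ of the regions, so it also uses a replaced slot with probability at most $k/W$. If neither event happens, both patterns occur in both training sets, and hence they coincide. ■

**Theorem 9** *Let $W\ge2$, $0<\eta\le1$ and $m\ge W\ln(2W)$. There is a symmetric binary classifier, deterministic when $\eta=1$, with the following properties:*

1. *Its instability is at most $2\eta\ln(3W)$ under every distribution.*
2. *Under some distribution, every $k$-local rule that is $(\eta/192)$-close to it has $k\ge W/9$, even if the rule uses additional randomness.*

**Proof** Let $\mathcal X=\{0,1,\dots,W\}$ and call $1,\dots,W$ the cells. The seed is a bit equal to $1$ with probability $\eta$. The classifier predicts $1$ exactly when the seed is $1$ and every cell contains a training input.

Let $p_c$ be the probability of cell $c$, and let $\pi_c$ be the probability that $c$ is the only cell missed by $m-1$ examples. The instability equals $\eta\sum_cmp_c\pi_c$. We have $\sum_c\pi_c\le1$ and $\pi_c\le e^{1-mp_c}$. Put $a=\ln(3W)$. The cells with $mp_c\le a$ contribute at most $a$ to the sum. Each other cell contributes at most $ae^{1-a}\le a/W$. This proves the first claim.

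For the second claim, give each cell the probability $q$ defined by $(1-q)^m=1/(2W)$, and put the remaining mass on $0$. This is possible because $q\le\ln(2W)/m\le1/W$. The number $N$ of empty cells satisfies

$$\mathbf EN=\tfrac12,\qquad \mathbf EN^2\le\tfrac12+W^2(1-2q)^m\le\tfrac34 .$$

In particular $\mathbb P(N=0)\ge1/2$.

Round the local rule to $\{0,1\}$ and condition on the seed bit being $1$. The rounded rule then differs from $\mathbf 1\{N=0\}$ with probability $\delta\le4/192=1/48$. The training set $\mathcal D'$ of Lemma 8 has density $2N$ with respect to $P^m$. By the Cauchy–Schwarz inequality, the rule errs on $\mathcal D'$ with probability at most $\sqrt{3\delta}\le1/4$.

The set $\mathcal D'$ always has an empty cell. If $\mathcal D$ has none, the rule must err on $\mathcal D$, err on $\mathcal D'$, or predict differently on the two. Thus

$$\frac12\le\frac1{48}+\frac14+\frac{2k}W,$$

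which gives $k\ge11W/96\ge W/9$. ■

We add three comments on Theorems 4 and 9.

- The exponent $K/\varepsilon$ is optimal. For $K\ge1$ and $\varepsilon\le10^{-3}$, take $\eta=192\varepsilon$ and $W=\lfloor e^{K/(384\varepsilon)}/3\rfloor$. For all large $m$ we obtain an algorithm of instability at most $K$ that requires $k\ge e^{K/(384\varepsilon)}/54$.
- Locality is lost at stability of order $(\log m)/m$. If $\beta_m=o((\log m)/m)$, Theorem 4 gives $k=m^{o(1)}$ for each fixed $\varepsilon$. Taking $\eta=1$ and $W=\lfloor m/\ln(2m)\rfloor$ gives a deterministic classifier with $\beta_m=O((\log m)/m)$ that needs $\Omega(m/\log m)$ neighbors.
- The local rule depends on $P$. For instance, if no removal ever changes a prediction by more than $K/m$, the Efron–Stein inequality makes the algorithm $(K^2/m)$-close to its mean over $\mathcal D$, which is $0$-local. Theorem 4 says that any fluctuation a stable algorithm retains at large sample sizes is explained by a bounded number of neighbors. Proposition 4.2 shows that the dependence on $P$ cannot be removed.

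## 4. Stability on Every Training Set

The $k$-NN rule is stable on every training set and at every test point, not only on average. Requirements of this kind are studied by Soloff et al. (2024). We show that for deterministic classifiers they force a form of locality that involves neither a distribution nor an approximation error.

### 4.1 From Points to Groups

**Definition 10 (Pivotal Points and Groups)** *Given a training set and a test point, a group of training points is* pivotal *if removing the whole group changes the prediction. A point is pivotal if it forms a pivotal group by itself. A deterministic algorithm is* $K$-pivotal *if there are at most $K$ pivotal points for every test point and every training set, including those with empty slots.*

Removing a group one point at a time gives a bound that grows with the size of the group. The following bounds do not.

**Theorem 11** *Let $K\ge1$ be an integer and let an algorithm be $K$-pivotal. For every training set and test point:*

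1. *Any family of pairwise disjoint pivotal groups has at most $12^K$ members.*
2. *There are weights $w_i\ge0$ on the training points, with $\sum_iw_i\le8\cdot144^K$, such that removing any group of total weight less than $1$ leaves the prediction unchanged.*

The proof is in Appendix B. For $k$-NN one can take $w$ to be the indicator of the $k$ neighbors. The second part thus says that every $K$-pivotal algorithm has a fractional neighborhood of bounded size. Fractional weights are needed, as the next example shows.

**Example 3 (Tournaments)** Let the training inputs be the vertices of a tournament, and predict $1$ if one of the vertices present beats all the others. If there is such a vertex, only it can be pivotal. Otherwise each pivotal point is the unique in-neighbor of some vertex, and a tournament has at most three vertices of in-degree one. The rule is therefore $3$-pivotal.

For every $k\ge1$ there is a tournament in which any $k$ vertices are beaten by a common vertex (Erdős, 1963). On the full vertex set the prediction is $0$, yet every set of at most $k$ vertices extends to a subset with prediction $1$. The rule is not exactly $k$-local.

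### 4.2 Bagging with Repeated Points

The analysis of bagging by Elisseeff et al. (2005) assumes that the base learner merges repeated copies of an example, and they ask what happens otherwise. The obstacle is that removing one training point removes a whole group of points from a bootstrap sample. Theorem 11 handles this for $K$-pivotal base learners and any number of repetitions.

Let $\mathbf r=(\mathbf r_1,\dots,\mathbf r_T)$ with $\mathbf r_t\in[m]^p$, and let $F_{\mathcal D,\mathbf r}=\frac1T\sum_tf_{\mathcal D(\mathbf r_t)}$. The base learner treats the $p$ entries of $\mathcal D(\mathbf r_t)$ as separate points.

**Proposition 4.1** *If the base learner is $K$-pivotal, then for all $p$, $T$, $\mathcal D$, $\mathbf r$ and $x$,*

$$\sum_{i=1}^m\|F_{\mathcal D,\mathbf r}(x)-F_{\mathcal D^{\setminus i},\mathbf r}(x)\|\le12^K .$$

*If the law of $\mathbf r$ is invariant under relabelings of $[m]$, as it is for the bootstrap, then bagging has random hypothesis stability at most $12^KB/m$ for every $B$-Lipschitz loss.*

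**Proof** Within one bootstrap sample, the slots holding copies of $z_1,\dots,z_m$ form $m$ disjoint groups. At most $12^K$ of them are pivotal, and averaging over $t$ gives the inequality. Under the invariance assumption the $m$ summands have the same expectation. ■

### 4.3 The Role of Randomization

One might expect Theorem 11 to hold for randomized classifiers whose *expected* number of pivotal points is bounded. It fails almost as badly as possible.

**Proposition 4.2** *Let $n\ge2$, $s=2\lceil\log_2n\rceil$ and $m\ge ns\ln(10ns)$. There is a symmetric randomized binary classifier with the following properties:*

1. *On every training set, the expected number of pivotal points is less than $3/2$.*
2. *On some training set, $n$ fixed disjoint groups are all pivotal with probability at least $1/2$.*
3. *If a single $k$-local classifier disagrees with it with probability at most $1/10$ under every distribution, then $k\ge n/10-1/2$.*

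Note that $n$ can be taken of order $m/\log^2m$.

**Proof** Let $\mathcal X=[n]\times[s]$, viewed as $n$ rows. Let $a_j$ be the number of elements of row $j$ that are absent from the training inputs, and put

$$\Phi(\mathcal D)=\log_2\Big(\frac1n\sum_{j=1}^n2^{a_j}\Big)\in[0,s].$$

The seed $\theta$ is uniform on $(0,s)$, and the prediction is $\mathbf 1\{\Phi>\theta\}$.

Removing a point changes $\Phi$ only if no other training point has the same input. Row $j$ contains at most $s$ such points, and removing one of them increases $\Phi$ by at most $2^{a_j}/(\ln2\sum_l2^{a_l})$. The increments sum to at most $s/\ln2$. The expected number of pivotal points is thus at most $1/\ln2<3/2$.

If all elements of $\mathcal X$ are present, then $\Phi=0$. If a whole row is absent, then $\Phi\ge s-\log_2n\ge s/2$. On a training set that contains all of $\mathcal X$, every row is therefore pivotal when $\theta<s/2$. This proves the second claim.

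For the third, apply Lemma 8 with uniform inputs and with the rows as regions. Under $P^m$ all inputs are present with probability at least $9/10$, so the local classifier predicts $1$ with probability at most $2/10$. Under each $P_c$ it predicts $1$ with probability at least $4/10$. The test points under $P$ and $P_c$ can be coupled to differ with probability $1/n$. Hence $(2k+1)/n\ge1/5$. ■

## 5. Conclusions

Up to an arbitrarily small error, the algorithms with hypothesis stability of order $1/m$ are exactly the local rules with a bounded number of neighbors. In the worst case that number is $2^{\Theta(K/\varepsilon)}$, and locality is lost at stability of order $(\log m)/m$. For deterministic classifiers that are stable on every training set, a fractional form of locality holds exactly and without reference to a distribution. Randomized classifiers admit no such description.

Two questions remain open. Theorem 4 is an existence result, and we do not know when its ranking can be found efficiently. We also do not know whether the exponential dependence on $K$ in Theorem 11 is necessary. A polynomial bound there would contain the sensitivity theorem of Huang (2019), whose hypothesis controls insertions as well as removals.

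## Appendix A. Proofs of Lemmas 6 and 7

The use of random signs and of Hölder's inequality with exponents $4/3$ and $4$ follows Bourgain's appendix to Friedgut (1999). We use Bonami's inequality (O'Donnell, 2014, Chapter 9): for independent uniform signs $\sigma_i$ and $\sigma_S=\prod_{i\in S}\sigma_i$,

$$\mathbf E_\sigma\Big\|\sum_{|S|\le d}\sigma_Sa_S\Big\|^4\le9^d\Big(\sum_S\|a_S\|^2\Big)^2. \tag{7}$$

It is usually stated for real $a_S$. The Hilbert space case follows by expanding the squared norm in an orthonormal basis and applying the triangle inequality in $L^2$.

**Proof of Lemma 6** Exchange $z_i$ and $z_i'$ for every $i$ with $\sigma_i=-1$. This preserves the law of $(z,z')$ and multiplies $\Delta_SH_S$ by $\sigma_S$. Hence $\sum_S\Delta_SH_S$ has the same law as $\sum_S\sigma_S\Delta_SH_S$.

Put $\Gamma=\sum_S\|\Delta_SH_S\|^2$. Averaging over $\sigma$ first, we see that the second moment in the lemma equals $\mathbf E\Gamma$. By (7), the fourth moment is at most $9^d\,\mathbf E\Gamma^2$.

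Let $V$ be a uniformly random subset of $[m]$. By (3), $\|\Delta_SH_S\|\le2^d\,\mathbf E_V\|H_S(z^V)\|$, so

$$\Gamma\le4^d\,\mathbf E_V\sum_S\|H_S(z^V)\|^2 .$$

Each $z^V$ has law $P^m$. Taking expectations gives the first inequality. Squaring and applying Jensen's inequality gives the second, since $9\cdot16=144$. ■

**Proof of Lemma 7** All sets $S,S'$ below have size at most $d$. For $i\in S$ let

$$B_{S,i}=\varphi_S\cdot\mathbf 1\{i\text{ is the smallest index of }S\text{ not covered in }S\}.$$

For fixed $S$ these functions depend only on $z_S$, have disjoint supports, and sum to $\varphi_S-G_S$. The quantity to be bounded is therefore

$$Q=\sum_iQ_i,\qquad Q_i=\sum_{S\ni i}\mathbf E\|B_{S,i}\|^2 .$$

Let $\psi_i=\sum_{S\ni i}\Pi_SB_{S,i}$. Since $\Pi_S$ is self-adjoint and $\Pi_SL_i\varphi=\varphi_S$ for $i\in S$,

$$\mathbf E\langle L_i\varphi,\psi_i\rangle=\sum_{S\ni i}\mathbf E\langle\varphi_S,B_{S,i}\rangle=Q_i. \tag{8}$$

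Next we bound the fourth moment of $\psi_i$. Fix $S\ni i$ and group the sets $S'\ni i$ according to $U=S\cap S'$. By independence,

$$\sum_{S'\ni i}\mathbf E\big[\|\varphi_{S'}\|^2\mid z_S\big]\le\sum_{U:\ i\in U\subseteq S}\omega_U(z_U).$$

Where $B_{S,i}\ne0$, none of these sets $U$ is heavy, so the right side is at most $2^d\tau$. Using $\|B_{S',i}\|\le\|\varphi_{S'}\|$ and conditioning on $z_S$, we get

$$\mathbf E\Big(\sum_{S\ni i}\|B_{S,i}\|^2\Big)^2\le\sum_{S\ni i}\mathbf E\Big[\|B_{S,i}\|^2\sum_{S'\ni i}\|\varphi_{S'}\|^2\Big]\le2^d\tau\,Q_i .$$

By (3), Jensen's inequality and Lemma 6,

$$\mathbf E\|\psi_i\|^4\le144^d\,2^d\tau\,Q_i=Q_i/d^3 .$$

Sum (8) over $i$ and apply Hölder's inequality. Since $\|L_i\varphi\|\le1$,

$$Q\le\Big(\sum_i\mathbf E\|L_i\varphi\|^{4/3}\Big)^{3/4}\Big(\sum_i\mathbf E\|\psi_i\|^4\Big)^{1/4}\le I^{3/4}\,(Q/d^3)^{1/4}.$$

As $Q$ is finite, this gives $Q\le I/d$. ■

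## Appendix B. Proof of Theorem 11

Fix the training set and the test point. For $S\subseteq[m]$ let $g(S)$ be the prediction when only the slots in $S$ are kept. A set $B\subseteq S$ is pivotal at $S$ if $g(S\setminus B)\ne g(S)$. We begin with a one-sided form of an observation of Simon (1983).

**Lemma 12** *Let $G$ be a function on the subsets of a finite set $S$ with at most $\kappa$ pivotal points at each subset. Let $R$ contain each element of $S$ independently with probability $q<1$. Then $G(S\setminus R)=G(S)$ with probability at least $(1-q)^\kappa$.*

**Proof** Remove the elements at independent exponential times of rate $1$, and stop at time $t=-\ln(1-q)$. The removed set has the law of $R$. In every state, removals that change $G$ occur at total rate at most $\kappa$. So none occurs before time $t$ with probability at least $e^{-\kappa t}$. ■

**Proof of part 1** Let $b$ be the largest number of disjoint pivotal groups at any subset of $[m]$. We may assume $b\ge1$. Among all choices of $S$ and of disjoint groups $B_1,\dots,B_b$ pivotal at $S$, take one that minimizes $\sum_j|B_j|$. Then no proper subset of any $B_j$ is pivotal at $S$.

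We first show that these groups are small on average. Suppose $|B_j|\ge2$ and $e\in B_j$. Then $g(S\setminus\{e\})=g(S)$, so $B_j\setminus\{e\}$ is pivotal at $S\setminus\{e\}$. If $e$ were pivotal at none of the sets $S\setminus B_l$ with $l\ne j$, all the other groups would also remain pivotal at $S\setminus\{e\}$. This would contradict minimality. Each of the $b$ sets $S\setminus B_l$ has at most $K$ pivotal points, and so

$$\sum_{j=1}^b(|B_j|-1)\le\sum_{j:\,|B_j|\ge2}|B_j|\le Kb. \tag{9}$$

Small groups can be converted into pivotal points, in the spirit of Kenyon and Kutin (2004). Let $R$ contain each element of $S$ independently with probability $1/3$, and fix $e_j\in B_j$. The event $R\cap B_j=B_j\setminus\{e_j\}$ has probability $\frac23\,3^{-(|B_j|-1)}$.

On the subsets of $S\setminus B_j$ consider the function

$$G(V)=\big(g(V\cup\{e_j\}),\,g(V)\big).$$

It has at most $2K$ pivotal points at each subset, and its two components differ at $V=S\setminus B_j$. By Lemma 12, conditionally on the event above, $e_j$ is pivotal at $S\setminus R$ with probability at least $(2/3)^{2K}$.

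There are never more than $K$ pivotal points at $S\setminus R$. Using convexity and (9),

$$K\ge\Big(\frac23\Big)^{2K+1}\sum_{j=1}^b3^{-(|B_j|-1)}\ge\Big(\frac23\Big)^{2K+1}3^{-K}\,b .$$

Hence $b\le\frac32K(27/4)^K\le12^K$. ■

**Proof of part 2** We pass from disjoint groups to weights by the argument of Knop et al. (2021) for monotone block sensitivity, which we include for completeness.

Let $\Lambda(S)$ be the least total weight of a nonnegative weighting of $S$ that gives weight at least $1$ to every group pivotal at $S$. Let $\Lambda=\max_S\Lambda(S)$, and assume $\Lambda>0$. If a random set $R\subseteq S$ contains each element with probability at most $p$, then Markov's inequality for its weight gives

$$\mathbb P\big(g(S\setminus R)\ne g(S)\big)\le p\Lambda. \tag{10}$$

Take $S$ with $\Lambda(S)=\Lambda$. By linear programming duality, there is a random group, always pivotal at $S$, that contains each element with probability at most $1/\Lambda$. Draw $n=2b$ independent copies $B_1,\dots,B_n$. Let $O$ be the set of elements that lie in at least two of them.

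Each element lies in $O$ with probability at most $n^2/(2\Lambda^2)$. Conditionally on $B_j$, the same bound holds for each element outside $B_j$. Apply (10) at $S$, and conditionally at $S\setminus B_j$. With probability at least $1-n^2/\Lambda$ we have both

$$g(S\setminus O)=g(S)\qquad\text{and}\qquad g\big(S\setminus(B_j\cup O)\big)=g(S\setminus B_j).$$

In that case $B_j\setminus O$ is pivotal at $S\setminus O$. The sets $B_j\setminus O$ are disjoint, so at most $b$ of them are pivotal there. Taking expectations gives $b\ge n(1-n^2/\Lambda)$. Therefore $\Lambda\le8b^2\le8\cdot144^K$. ■
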